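# Last-Iterate Convergence in Constrained Efficient Global Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic algorithms for optimization under unknown constraints guarantee that *some* query among the first $t$ is nearly optimal and nearly feasible. We ask what can be guaranteed for the *current* query, at every $t$. Without constraints, it can attain the statistical rate $\tilde O(t^{-\kappa})$, where $\kappa=\nu/(2\nu+d)$ for Matérn kernels and $\kappa=1/2$ for the squared exponential kernel. With one Matérn constraint, no rate is possible: for every algorithm and every $\rho_t\to0$, there is a feasible problem on which the error almost surely exceeds $\rho_t$ infinitely often. We then identify two regularity conditions that restore a rate, each with an order $\theta\in[0,1]$. Under either one, the optimal exponent of the last-iterate error in $L^p$ is
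$$\min\{\kappa,\ \theta\kappa+(1-\theta)/p\},\qquad 1\le p\le\infty .$$
The case $\theta=0$ covers all feasible problems, so constraints are free up to the moment $p=1/\kappa$ and no further. Convex problems retain the unconstrained rate at every step, without a Slater condition.

## 1. Introduction

When a controller is tuned on a running plant, every query is deployed. An operator then cares about today's setting, and a good setting somewhere in the past is of little comfort. The natural requirement is a deterministic, shrinking tolerance that every query respects.

Existing results for unknown constraints do not provide this. Safe methods (Sui et al., 2015) keep every query feasible, but their queries need not approach the optimum. A second group bounds cumulative regret and violation (Zhou & Ji, 2022; Guo et al., 2022; Gangrade et al., 2022). In this group, the CONFIG algorithm of Xu et al. (2023) minimizes a lower confidence bound over an optimistic feasible set. Its regret bound equals that of its unconstrained counterpart. Its convergence theorem, obtained by averaging, asserts that one of $x_1,\dots,x_T$ is good.

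Without constraints, the question is well understood. Optimal cumulative rates are known up to logarithms (Li & Scarlett, 2022; Ma & Scarlett, 2026). Liu et al. (2024) introduced *uniform last-iterate* guarantees and attained them by elimination in finite-armed and linear bandits. Last-iterate rates are also known for constrained Markov decision processes under a Slater condition (Ding et al., 2023). Fiegel et al. (2026) study them in $L^p$ for zero-sum games.

Unknown constraints create a new obstacle. Consider a *decoy*, a region with an excellent objective value that violates a constraint very slightly. While the decoy might be feasible, any query elsewhere might have large regret, so the algorithm must stay there. By the time the decoy is refuted, the tolerance is small and the region containing the true optimum is unexplored.

**Table 1.** Guarantees on individual queries.

| Work | Unknown constraints | Queries covered | Guarantee |
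|---|---|---|---|
| Sui et al. (2015) | yes | all | feasibility |
| Xu et al. (2023) | yes | at least one | near-optimality and near-feasibility |
| Liu et al. (2024) | no | all | near-optimality |
| This paper | yes | all | near-optimality and near-feasibility, with optimal exponents |

**Contributions.** We show that decoys rule out every last-iterate rate for Matérn kernels, even when a strictly feasible point is known (Theorem 5.1). We then give two search rules that deal with them. The first looks ahead of CONFIG's choice and adapts to the unknown sensitivity of the optimal value. The second walks from a refuted decoy to the optimum along a path of small error (Theorem 4.3). Both attain the optimal exponent for every moment, for Matérn and squared exponential kernels (Theorem 5.2). To our knowledge, these are the first last-iterate rates and lower bounds for this problem.

## 2. Notation and Preliminaries

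### 2.1 Problem statement

Let $\mathcal X=[0,1]^d$ and write $g_0=f$. The problem is
$$\min_{x\in\mathcal X} f(x)\quad\text{subject to}\quad g_i(x)\le0,\quad i\in[N].$$

**Assumption 2.1.** The kernel $k$ is continuous with $k(x,x)\le1$, and $\|g_i\|_k\le1$ for $0\le i\le N$.

**Assumption 2.2.** The problem is feasible. Its optimal value is $f^*$.

In round $t=1,2,\dots$, a possibly randomized algorithm selects $x_t$ and observes $g_i(x_t)+\xi_{i,t}$ for all $i$. The noise is i.i.d. and $\sigma$-sub-Gaussian. Lower bounds use $\mathcal N(0,\sigma^2)$ noise with $\sigma>0$.

We set $\kappa=\nu/(2\nu+d)$ for the Matérn kernel with any $\nu>0$, and $\kappa=1/2$ for the squared exponential (SE) and linear kernels. The notation $\tilde O$ hides powers of $\log t$.

### 2.2 Gaussian process surrogates

Let $\epsilon_j=2^{1-j}$. We maintain confidence bounds $l_i,u_i$, initially $-1$ and $1$, with width $w=\max_{0\le i\le N}(u_i-l_i)$. They combine one surrogate for each accuracy level $\epsilon_j$, and levels can be switched on at any time. The use of levels follows He et al. (2021). For Matérn kernels, we localize the surrogates as in Janz et al. (2020) and Liu et al. (2021).

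**Lemma 2.3.** Fix $\delta\in(0,1)$ and one of the three kernels. The bounds can be maintained so that, for any adaptive queries:

1. $l_i$ never decreases in time, $u_i$ never increases in time, and $u_i$ is continuous in $x$.
2. On an event $\mathcal E$ of probability at least $1-\delta$, we have $l_i\le g_i\le u_i$ for all $i$, everywhere and at all times.
3. Once level $j\ge1$ is on, at most $n_j=\lceil Cj^{C}2^{j/\kappa}\rceil$ queries are made at points whose current width exceeds $\epsilon_j$.

Here $C$ depends only on $k,d,\sigma,N,\delta$.

### 2.3 Performance metric

The *error* of a point is
$$e(x)=\max\{f(x)-f^*,\,g_1(x),\dots,g_N(x)\}\in[0,2].$$
It vanishes exactly at the optimal solutions. Two quantities describe how harmful a decoy can be.

**Definition 2.4.** The *sensitivity* of a problem is
$$\omega(\epsilon)=f^*-\min\{f(x):g_i(x)\le\epsilon\ \ \forall i\in[N]\}.$$
A function $b$ is a *barrier bound* if every $x$ with $e(x)\le\epsilon$ is joined to some optimal solution by a path in $\{e\le b(\epsilon)\}$.

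For $\theta\in[0,1]$, let $\mathcal S_\theta(\Lambda)$ be the class of problems with $\omega(\epsilon)\le\Lambda\epsilon^\theta$ on $(0,1]$. Let $\mathcal B_\theta(\Lambda)$ be the class with barrier bound $\Lambda\epsilon^\theta$ on $(0,1]$; for $\epsilon>1$ we take $b(\epsilon)=2$. Both classes shrink as $\theta$ grows. For $\theta=0$ and $\Lambda\ge2$, both contain every feasible problem.

**Definition 2.5.** Let $1\le p\le\infty$. An exponent $a$ is *attainable in $L^p$* on $\mathcal S_\theta$ if, for all $\Lambda,\delta>0$, there are an algorithm and a constant $C_0$ with the following property. For every problem in $\mathcal S_\theta(\Lambda)$, some event $\mathcal E$ of probability at least $1-\delta$ satisfies
$$\|e(x_t)\mathbf 1_{\mathcal E}\|_{L^p}\le C_0t^{-a}\qquad\text{for all }t\ge1.\tag{1}$$
The definition for $\mathcal B_\theta$ is the same.

For $p=\infty$, condition (1) is a uniform last-iterate guarantee: with probability $1-\delta$, every query meets the tolerance.

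## 3. Algorithm

The algorithm runs in phases. Phase $m$ replaces an *anchor* $z_{m-1}$ by a more accurate anchor $z_m$. The first anchor $z_0$ is arbitrary.

> **Algorithm 1.** Phase $m=1,2,\dots$ lasts $2n_m$ rounds.
> 1. Switch on level $m$, and draw $U_m$ uniformly from $\{0,\dots,n_m-1\}$.
> 2. Query $z_{m-1}$ for $U_m$ rounds.
> 3. Run the chosen search rule to obtain $z_m$.
> 4. Query $z_{m-1}$ for the rest of the phase.
>
> Only the observations from step 3 update the bounds.

Both search rules query only where $w>\epsilon_m$, so step 3 takes at most $n_m$ rounds.

The first rule uses CONFIG's optimistic feasible set $F=\{x:l_i(x)\le0\ \forall i\in[N]\}$ and the value $v=\inf_F l_0$ of its auxiliary problem. Both are updated after every search query. Let $v_m$ be the value at the end of phase $m$, with $v_0=-1$.

> **Look-ahead search.** While some $x\in F$ satisfies
> $$l_0(x)-v\le\max\{\epsilon_{m-1},\,m^2(v-v_{m-1})\}\quad\text{and}\quad w(x)>\max\{\epsilon_m,\,l_0(x)-v\},$$
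> query such an $x$. Then return any $z_m\in F$ with $l_0(z_m)-v\le\epsilon_m$. If $F$ ever becomes empty, declare infeasibility.

A rise in $v$ warns that the current candidates may be decoys. The rule responds by examining their likely successors while the tolerance still allows it.

The second rule takes a barrier bound $b$ as input. For a trial value $v$, write
$$\underline e_v=\max\{l_0-v,l_1,\dots,l_N\},\qquad \overline e_v=\max\{u_0-v,u_1,\dots,u_N\}.$$

> **Path search.** Set $h_m=\max\{b(2\epsilon_{m-1}),2\epsilon_{m-1}\}$ and $v=-1$. Repeat the first applicable step.
> 1. If some $z$ has $\overline e_v(z)\le\epsilon_m$, return $z_m=z$.
> 2. If some $x$ has $\overline e_v(x)<3h_m$ and $w(x)>\max\{\epsilon_m,\underline e_v(x)\}$, query it.
> 3. Increase $v$ by $\epsilon_m$. If now $v>2$, return $z_m=z_{m-1}$.

This rule expands a certified region in the manner of Sui et al. (2015). Here the certified quantity is the error, which involves the unknown $f^*$.

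## 4. Analysis

Assumptions 2.1 and 2.2 hold throughout, and the proofs are in the appendix. We first analyze the two search rules.

**Lemma 4.1.** On $\mathcal E$, look-ahead search never declares infeasibility and returns anchors with $e(z_m)\le2\epsilon_m$. Each of its queries $x$ in phase $m$ satisfies $e(x)\le2w(x)$ and
$$e(x)\le R_m:=16m^2\big(\omega(\epsilon_{m-1})+2\epsilon_{m-1}\big).$$

**Lemma 4.2.** Let $b$ be a barrier bound. On $\mathcal E$, path search returns anchors with $e(z_m)\le2\epsilon_m$. Each of its queries $x$ in phase $m$ satisfies $e(x)\le3w(x)$ and $e(x)\le R_m:=4h_m$.

The random delay then turns a count of poor queries into a tail bound for each round.

**Theorem 4.3.** Run Algorithm 1 with either rule, and let round $t$ lie in phase $m$. Then $m=O(\log 2t)$ and $\epsilon_m=\tilde O(t^{-\kappa})$. On $\mathcal E$ we have $e(x_t)\le R_m$, and
$$\mathbb P\big(\mathcal E\cap\{e(x_t)>3\epsilon_j\}\big)\le n_j/n_m,\qquad 1\le j<m.$$

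**Corollary 4.4.** Look-ahead search on $\mathcal S_\theta(\Lambda)$ and path search on $\mathcal B_\theta(\Lambda)$ give $\|e(x_t)\mathbf 1_{\mathcal E}\|_{L^p}=\tilde O(t^{-a^*})$ for all $p\in[1,\infty]$, where
$$a^*=\min\Big\{\kappa,\ \theta\kappa+\frac{1-\theta}{p}\Big\}.$$
Look-ahead search does not need to know $\theta$, $\Lambda$ or $p$.

**Remark 1.** If $f$ and all $g_i$ are quasiconvex, straight segments give the barrier bound $b(\epsilon)=\epsilon$. Path search then has $e(x_t)=\tilde O(t^{-\kappa})$ for all $t$ on $\mathcal E$, uniformly over such problems. This includes linear and convex problems, with no constraint qualification.

**Remark 2.** Replace the constraints by $g_i\le c$ for a known threshold $c$. The optimal value is monotone in $c$, hence differentiable at almost every feasible threshold. At such a threshold $\omega(\epsilon)=O(\epsilon)$; this is the classical genericity of calmness (Clarke, 1983). Look-ahead search then attains $\tilde O(t^{-\kappa})$ at every step, with a problem-dependent constant.

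## 5. Lower Bounds

Some regularity condition is necessary, even for a single fixed problem. The next result is in the spirit of the slow-convergence theorems of Devroye (1983).

**Theorem 5.1.** Let $k$ be a Matérn kernel and $N=1$. For every algorithm and every positive sequence $\rho_t\to0$, there is a problem satisfying Assumptions 2.1 and 2.2 with
$$\mathbb P\big(e(x_t)>\rho_t\text{ for infinitely many }t\big)=1.$$
The problem has a strictly feasible point whose location and margin do not depend on the algorithm or on $\rho$.

Under either regularity condition, Corollary 4.4 cannot be improved.

**Theorem 5.2.** Let $k$ be a Matérn or SE kernel, $N\ge1$, $\theta\in[0,1]$ and $p\in[1,\infty]$. On each of $\mathcal S_\theta$ and $\mathcal B_\theta$, the supremum of the exponents attainable in $L^p$ is $a^*$.

The main construction uses a chain of decoys. Each one starts to confine the algorithm before the previous one can be refuted.

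**Table 2.** Optimal last-iterate exponents in $L^p$.

| Kernel | Unconstrained or quasiconvex | All feasible problems | $\mathcal S_\theta$ or $\mathcal B_\theta$, with $p=\infty$ |
|---|---|---|---|
| SE | $1/2$ | $\min\{1/2,\,1/p\}$ | $\theta/2$ |
| Matérn | $\frac{\nu}{2\nu+d}$ | $\min\{\frac{\nu}{2\nu+d},\,\frac1p\}$ | $\frac{\theta\nu}{2\nu+d}$ |

## 6. Conclusion

Unknown constraints leave the low moments of the current error unchanged, but they can destroy every guarantee that covers all queries. A stable optimal value or low barriers restore such a guarantee, and we have determined the optimal exponents in both cases.

We have not optimized logarithmic factors or the cost of the auxiliary searches. Theorem 5.2 concerns exponents attainable at every confidence level, and we leave open the best exponent for one fixed $\delta$.

## A. Proof of Lemma 2.3

We use the following bound (Abbasi-Yadkori, 2012). Let $\|g\|_k\le1$, let the inputs be predictable, and let $\hat\mu_n,\hat\sigma_n$ be the posterior mean and standard deviation with regularizer $1$ and Gram matrix $K_n$. With probability at least $1-\delta'$, for all $n$ and $x$,
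$$|g(x)-\hat\mu_n(x)|\le\Big(1+\sigma\sqrt{\log\det(I+K_n)+2\log(1/\delta')}\Big)\hat\sigma_n(x).\tag{2}$$

**Construction.** Level $j$ partitions $\mathcal X$ into $P_j$ cells, each with its own data and posterior. For an integer $s_j$, let $\Gamma_j$ be the supremum of $\frac12\log\det(I+K)$ over $s_j$ points of one cell. Put
$$\beta_j=1+\sigma\sqrt{2\Gamma_j+2\log\big(2^j(N+1)P_j/\delta\big)}.$$
We will arrange that
$$16\beta_j^2\Gamma_j\le s_j\epsilon_j^2.\tag{3}$$

A cell accepts an observation at one of its points $x$ exactly when $2\beta_j\hat\sigma(x)>\epsilon_j$. It accepts fewer than $s_j$ observations. Otherwise the first $s_j$ would give
$$\frac{s_j\epsilon_j^2}{4\beta_j^2}<\sum\hat\sigma^2\le2\sum\log(1+\hat\sigma^2)\le4\Gamma_j,$$
contradicting (3).

Let $l_i,u_i$ be the tightest among $\pm1$ and all bounds $\hat\mu_i\pm\beta_j\hat\sigma$ produced so far. Then replace $u_i(x)$ by $\inf_y\{u_i(y)+\|k(x,\cdot)-k(y,\cdot)\|_k\}$. This is continuous, no larger, and valid whenever $u_i$ is valid. Part 1 follows. Acceptance is predictable, so (2) and a union bound give part 2. A query with $w>\epsilon_j$ is accepted at level $j$, so there are at most $P_js_j$ such queries.

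**SE and linear kernels.** Use one cell. Since $\Gamma_j=O(\log^{d+1}s_j)$ (Srinivas et al., 2012), condition (3) holds with $s_j=4^j\operatorname{poly}(j)$.

**Matérn kernels.** The RKHS on $\mathbb R^d$ is $H^{\nu+d/2}$, with an equivalent norm. Fix a cube of side $\ell\le1$, let $r=\lfloor\nu\rfloor+1$, and split a unit-norm function at frequency $1/\ell$. By Cauchy–Schwarz in the Fourier domain, the high-frequency part is $O(\ell^\nu)$ uniformly. The derivatives of order $r$ of the low-frequency part are $O(\ell^{\nu-r})$. Its Taylor polynomial of degree $r-1$ therefore approximates the function on the cube to within $O(\ell^\nu)$.

This approximation is linear, with rank at most $D=D(\nu,d)$. Hence the features $k(x,\cdot)$ of the cube lie within $O(\ell^\nu)$ of a $D$-dimensional subspace. Projecting onto this subspace and its complement gives, for $n$ points,
$$\log\det(I+K)\le D\log(1+n)+O(n\ell^{2\nu}).$$
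With $\ell=1/\lceil s_j^{1/(2\nu)}\rceil$, we get $\Gamma_j=O(\log s_j)$ and $P_j=O(s_j^{d/(2\nu)})$. Then (3) holds for $s_j=\lceil C'j^24^j\rceil$ with $C'$ large, and $P_js_j\le2^{j/\kappa}\operatorname{poly}(j)$. ∎

## B. Proof of Lemma 4.1

On $\mathcal E$, every optimal solution stays in $F$. Thus $F\ne\emptyset$, and $v$ is nondecreasing and at most $f^*$. A query $x$ has $g_i(x)\le w(x)$ for $i\in[N]$, and
$$f(x)-f^*\le l_0(x)-v+w(x)\le2w(x).$$

The returned point satisfies the first condition of the loop, so it fails the second, and $w(z_m)\le\epsilon_m$. Hence $g_i(z_m)\le\epsilon_m$ for $i\in[N]$ and $f(z_m)\le v_m+2\epsilon_m$. This gives
$$e(z_m)\le2\epsilon_m,\qquad f^*-v_m\le\omega(\epsilon_m)+2\epsilon_m.\tag{4}$$
Both inequalities also hold for $m=0$.

Let $F_m$, $w_m$ and $G_m$ denote $F$, $w$ and $l_0-v$ at the end of phase $m$. Put $Q_m=\prod_{i=1}^m(1+i^{-2})$, so that $Q_m\le\sinh(\pi)/\pi<4$. We claim that
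$$w_m(x)\le Q_m\max\{G_m(x),\epsilon_m\}\qquad\text{for all }x\in F_m.\tag{5}$$
For $m=0$, this says $w\le2$. For $m\ge1$, there are two cases.

If $x$ satisfies the first condition of the loop at termination, it fails the second, which gives (5).

Otherwise $G_m(x)>\epsilon_{m-1}$ and $G_m(x)>m^2(v_m-v_{m-1})$. Since $l_0$ never decreases,
$$G_{m-1}(x)\le G_m(x)+v_m-v_{m-1}\le(1+m^{-2})G_m(x).$$
By induction, $w_m(x)\le w_{m-1}(x)\le Q_mG_m(x)$. This proves (5).

Now let $x$ be queried in phase $m$, and put $\Omega=\omega(\epsilon_{m-1})+2\epsilon_{m-1}$. By (4), the current value satisfies $v-v_{m-1}\le\Omega$. Thus $l_0(x)-v\le m^2\Omega$ and $G_{m-1}(x)\le(m^2+1)\Omega$. Since $x\in F_{m-1}$, inequality (5) yields
$$e(x)\le2w_{m-1}(x)\le8(m^2+1)\Omega\le R_m.\qquad∎$$

## C. Proof of Lemma 4.2

Work on $\mathcal E$ and write $h=h_m$. We always have $\overline e_v\le\underline e_v+w$. We prove by induction that $\overline e_{f^*}(z_m)\le2\epsilon_m$ from the end of phase $m$ onward. This holds for $m=0$, and it implies $e(z_m)\le2\epsilon_m$.

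Suppose that step 3 is reached in phase $m$ with $v\ge f^*$. By the barrier bound, a path joins $z_{m-1}$ to an optimal solution $x^*$, with $\underline e_v\le e\le h$ along it. Step 2 does not apply, so every point of the path with $\overline e_v<3h$ has $w\le h$, and hence $\overline e_v\le2h$.

The continuous function $\overline e_v$ therefore takes no value in $(2h,3h)$ on the path. It starts at $\overline e_v(z_{m-1})\le2\epsilon_{m-1}\le h$, so $\overline e_v(x^*)\le2h$. Since $\underline e_v(x^*)\le0$ and step 2 does not apply, $w(x^*)\le\epsilon_m$. Then $\overline e_v(x^*)\le\epsilon_m$ and step 1 applies, a contradiction.

Thus $v<f^*+\epsilon_m$ throughout the phase, and $\overline e_{f^*}\le\overline e_v+\epsilon_m$. The search ends in step 1, which completes the induction. Finally, each query satisfies both
$$e(x)<3h+\epsilon_m\le4h\qquad\text{and}\qquad e(x)\le\underline e_v(x)+w(x)+\epsilon_m\le3w(x).\qquad∎$$

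## D. Proof of Theorem 4.3 and Corollary 4.4

The estimates of $m$ and $\epsilon_m$ follow from $\sum_{i<m}2n_i<t\le\sum_{i\le m}2n_i$. On $\mathcal E$, anchor queries have error at most $2\epsilon_{m-1}\le R_m$. Lemmas 4.1 and 4.2 cover the search queries.

The noise is i.i.d. and anchor observations are discarded. Hence the sequence of search queries and the event $\mathcal E$ are jointly independent of $U_m$. On $\mathcal E$, an error above $3\epsilon_j$ with $j<m$ can only come from a search query with $w>\epsilon_j$. There are at most $n_j$ of these in phase $m$, and each falls in round $t$ for at most one value of $U_m$. This proves the theorem.

On either class, $R_m=O(m^2\epsilon_m^\theta)$, which settles $p=\infty$. For finite $p$, use $n_j/n_m\le2(\epsilon_m/\epsilon_j)^{1/\kappa}$ to obtain
$$\mathbb E[e(x_t)^p\mathbf 1_{\mathcal E}]\le(3\epsilon_{m-1})^p+2\sum_{1\le j<m:\ 3\epsilon_j<R_m}(6\epsilon_j)^p(\epsilon_m/\epsilon_j)^{1/\kappa}.$$
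For $p\le1/\kappa$, this is $O(m\epsilon_m^p)$. For $p>1/\kappa$, it is
$$O\big(\epsilon_m^p+\epsilon_m^{1/\kappa}R_m^{p-1/\kappa}\big)=\tilde O\big(t^{-(\theta\kappa p+1-\theta)}\big).\qquad∎$$

## E. Proof of Theorem 5.1

Both lower bounds use a standard consequence of the chain rule for relative entropy and Pinsker's inequality. Let $\tau\le\infty$ be a stopping time that may depend on the current query but not on its observation. Consider the record of the queries up to $\tau$ and the observations before $\tau$. Its laws under $(f,g)$ and $(f',g')$ satisfy
$$\mathrm{TV}\le\frac1{2\sigma}\Big(\mathbb E_{(f,g)}\sum_{t<\tau}\big[(f-f')^2+(g-g')^2\big](x_t)\Big)^{1/2}.\tag{6}$$

Call a problem *flat on $U$* if $U\subset\mathcal X$ is an open ball on which $f=f^*$ and $g=0$. Smooth functions belong to the Matérn RKHS. Start with $f=0$ and with $g$ a negative smooth bump of norm $1/2$. Choose the bump so that it vanishes on some ball $U$. All later changes are made inside $U$, so the center of the bump stays strictly feasible.

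**One perturbation.** Let $(f,g)$ be flat on $U$, with law $\mathbb P$. Let $G$ be an event determined by the first $T$ rounds.

Choose disjoint open balls $D,S^+,S^-\subset U$. Choose smooth $[0,1]$-valued functions $\varphi_D,\varphi_+,\varphi_-$, each positive exactly on its ball and equal to $1$ on a smaller concentric ball. Then choose, in this order:

- a small $A>0$, and $t_0\ge T$ with $\rho_t<A$ for all $t>t_0$;
- a small $\Delta>0$, and $t_1\ge t_0$ with $\rho_t<\Delta$ for all $t>t_1$;
- a small $\eta>0$.

With $f_1=f-2A\varphi_D-A\varphi_+-A\varphi_-$, define the problems
$$I^\circ=(f_1,\ g+\eta\varphi_D),\qquad I^D=(f_1,\ g),\qquad I^\pm=(f_1-\Delta\varphi_\pm,\ g+\eta\varphi_D).$$
The problem $I^D$ is flat on the inner ball of $D$, and $I^\pm$ is flat on the inner ball of $S^\pm$.

Let $\tau$ be the first round after $t_0$ with $x_\tau\in S^+\cup S^-$. Partition the outcomes into
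$$H^D=\{\tau\le t_1\},\qquad H^-=\{t_1<\tau<\infty,\ x_\tau\in S^+\},\qquad H^+=(H^D\cup H^-)^c.$$
For each $*\in\{D,+,-\}$, the event $H^*$ forces $e(x_t)>\rho_t$ for some $t>T$ in the problem $I^*$:

- In $I^D$, the error on $S^+\cup S^-$ is at least $A$.
- In $I^\pm$, the error on $S^\mp$ is at least $\Delta$.
- In $I^+$, the error has a positive minimum on the compact set $\mathcal X\setminus(S^+\cup S^-)$. This covers $\tau=\infty$.

By (6), the probabilities of $G\cap H^*$ under $I^*$ and $I^\circ$ differ by at most $\eta\sqrt{t_1}/(2\sigma)$ when $*=D$. When $*=\pm$, they differ by at most $\Delta\sqrt{t_0}/(2\sigma)$, since at most $t_0$ queries before $\tau$ lie in $S^\pm$. Both bounds can be made arbitrarily small. The probability of $G$ under each new problem can also be made arbitrarily close to $\mathbb P(G)$.

One of the three events carries at least a third of the probability of $G$ under $I^\circ$. Consequently, for any $\gamma>0$, we obtain a flat problem $I^*$ arbitrarily close in norm to $(f,g)$, a time $T'>T$ and a margin $\zeta>0$ such that
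$$\mathbb P^*(G\setminus\Phi)\le\tfrac23\mathbb P(G)+\gamma,\qquad \Phi=\{\exists t\in(T,T']:e_{I^*}(x_t)>\rho_t+\zeta\}.\tag{7}$$

**Iteration.** Starting from $T_0=0$, apply (7) at step $n\ge1$ with $T=T_{n-1}$ and $\gamma=2^{-n}$. This produces $I_n,T_n,\zeta_n,\Phi_n$. For $G$, use the event $G_n$ that none of $\Phi_r,\dots,\Phi_{n-1}$ occurs, where $r$ is the largest power of two not exceeding $n$.

Keep the total norm of all perturbations below $1/2$. Make those after step $n$ so small that, together, they change $f$ by at most $\zeta_n$ and the law of the first $T_n$ rounds by at most $2^{-n}$.

The problems converge to a problem $I_\infty$ satisfying Assumption 2.1. The closed inner balls are nested, and a common point is feasible with objective value at most every $f_n^*$. The constraint only increases. Hence $e_{I_\infty}\ge e_{I_n}-\zeta_n$, so $\Phi_n$ forces an error above $\rho_t$ in $I_\infty$ during $(T_{n-1},T_n]$. Moreover,
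$$\mathbb P_\infty(G_n\setminus\Phi_n)\le\tfrac23\mathbb P_\infty(G_n)+2^{2-n}.$$
For a power of two $r$, the probability that none of $\Phi_r,\dots,\Phi_{2r-1}$ occurs is therefore at most $(2/3)^r+2^{3-r}$. The Borel–Cantelli lemma completes the proof. ∎

## F. Proof of Theorem 5.2

By Corollary 4.4, it remains to rule out $a>a^*$. We use one constraint and set any others to zero.

For the Matérn kernel, a *needle of height $\eta$* is a function $\eta\varphi((\cdot-y)/\ell)$ with $\ell=C_1\eta^{1/\nu}$. Here $\varphi$ is smooth, radially nonincreasing and supported in the unit ball, with $\varphi(0)=1$. By Sobolev scaling, its norm is at most $1/2$ for a suitable $C_1$ and all small $\eta$. Any fixed box holds order $\eta^{-d/\nu}$ needles with disjoint supports. The average of their squares is pointwise $O(\eta^{1/\kappa})$.

### F.1 Reductions

The bound $a\le\kappa$ is the usual one (Scarlett et al., 2017; Cai & Scarlett, 2021). Take $g=0$. For Matérn, let $-f$ be a needle of height $\Delta$ in one of two disjoint boxes. For SE, let $-f=\Delta k(\cdot,z)$ for one of two fixed points $z$. These problems are quasiconvex and have $\omega=0$, so they lie in both classes.

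Under $f=0$, the query $x_t$ misses one of the two boxes, or a fixed neighborhood of one of the two points, with probability at least $1/2$. If $\Delta$ is a small multiple of $t^{-\kappa}$, then (6) gives a problem with $e(x_t)=\Omega(\Delta)$ with probability at least $1/4$. Taking $\delta=1/8$ shows that $a\le\kappa$.

This settles $p\le1/\kappa$ and $\theta=1$. Attainability is preserved when $p$ decreases or $\theta$ increases, and $a^*$ is continuous in $(\theta,1/p)$. We may therefore assume
$$0<\theta<1,\qquad 1/\kappa<p<\infty,\qquad ap-1>\theta(\kappa p-1)>0.\tag{8}$$

### F.2 A chain of decoys

A *trap* has parameters $\eta_1\ge\dots\ge\eta_J>0$ and $A_1,\dots,A_J,\Delta>0$, and a constant $K$. It consists of an objective $f$, a reference constraint $g^\circ$, finite families $\mathcal G_1,\dots,\mathcal G_J,\mathcal G_+,\mathcal G_-$ of constraints, and costs $c^\pm:\mathcal X\to[0,1]$. With $c=c^++c^-$, we require the following pointwise conditions.

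- **(T1)** The average of $(g-g^\circ)^2$ over $\mathcal G_j$ is at most $K\eta_j^{1/\kappa}$. For each $g\in\mathcal G_j$, we have $c\le K(e/A_j)^p$.
- **(T2)** The average of $(g-g^\circ)^2$ over $\mathcal G_\pm$ is at most $K\Delta^{1/\kappa}c$. For each $g\in\mathcal G_\pm$, we have $c^\mp\le K(e/\Delta)^p$, and $c$ is bounded away from zero near the optimal solutions.

In $\mathcal G_j$, decoy $j$ is in fact feasible. In $\mathcal G_\pm$, no decoy is feasible and the optimum lies in one of two other places. The cost measures the effort spent on those two places.

**Lemma F.1.** Let $ap>1$ and $\delta\le1/(16(J+1))$. Suppose that an algorithm satisfies (1) on $(f,g)$ for every $g$ in the families of a trap. Put $t_j=\eta_j^{-1/\kappa}$ for $j\in[J]$. Then, for every $t_0\ge1$,
$$\Delta^{-1/\kappa}\le C\Big(t_0+\sum_{j=1}^JA_j^{-p}\,t_{j-1}^{1-ap}+\Delta^{-p}\,t_J^{1-ap}\Big),\tag{9}$$
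where $C$ depends only on $J,K,C_0,a,p,\sigma$.

*Proof.* Let $\chi=1/(4(J+1))$, $\zeta=\chi^2\sigma^2/K$ and $M=\zeta\Delta^{-1/\kappa}$. We may assume $M>4t_0$, since otherwise (9) holds. Let $\tau$ be the first round with $\sum_{t\le\tau}c(x_t)\ge M$, and let $\mathbb P^\circ$ be the law under $(f,g^\circ)$.

Average the expectation in (6) over each family. This gives $g^j\in\mathcal G_j$ whose law on the rounds $t\le\zeta t_j$ is within $\chi/2$ of $\mathbb P^\circ$. It also gives $g^\pm\in\mathcal G_\pm$ whose laws on the record stopped at $\tau$ are within $\chi/2$ of $\mathbb P^\circ$.

Under $g^+$, condition (1) implies $\sum_te(x_t)^p<\infty$ almost surely on $\mathcal E$. The queries then approach the optimal solutions, so $\tau<\infty$ by (T2). Hence
$$\mathbb P^\circ(\tau<\infty)\ge1-\delta-\chi/2\ge1/2.$$

Since $c\le2$, on $\{\tau<\infty\}$ the rounds in $(t_0,\tau]$ carry cost at least $M/2$. These rounds are covered by the windows
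$$W_1=(t_0,\zeta t_1],\qquad W_j=(\zeta t_{j-1},\zeta t_j]\ \ (2\le j\le J),\qquad W_{J+1}=(\zeta t_J,\infty).$$
There are $2(J+1)$ pairs of a window and a sign. For one such pair, the event
$$H=\Big\{\sum_{t\in W_j,\ t\le\tau}c^\mp(x_t)\ge\chi M\Big\}$$
has $\mathbb P^\circ(H)\ge\chi$.

If $j\le J$, take $g=g^j$ and $A=A_j$. If $j=J+1$, take $g=g^\pm$ and $A=\Delta$. In both cases $H$ is determined by the corresponding record, so
$$\mathbb P^g(H\cap\mathcal E)\ge\chi/2-\delta\ge\chi/4.$$
By (T1) or (T2), and then (1),
$$\frac{\chi^2M}{4}\le KA^{-p}\sum_{t\in W_j}\mathbb E^g[e(x_t)^p\mathbf 1_{\mathcal E}]\le C'A^{-p}\,t_{j-1}^{1-ap}.\qquad∎$$

**Choice of parameters.** By (8), there is $r\in(0,1)$ with $\theta':=\theta\kappa p-r(ap-1)<\theta$. Fix $J$ with $r^J<\theta$. For large $T$, set
$$t_j=T^{r^{J-j}}\ \ (0\le j\le J),\qquad \eta_j=t_j^{-\kappa},\qquad A_j=\eta_j^\theta,\qquad \Delta=\eta_J^\theta.\tag{10}$$
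The left side of (9) is $T^\theta$. The right side is $O(T^{r^J}+1+T^{\theta'})=o(T^\theta)$, a contradiction. The same contradiction results from
$$J=1,\qquad t_0=A_1=1,\qquad \eta_1=T^{-\kappa},\qquad \Delta=\eta_1^\theta.\tag{11}$$
It remains to build traps inside each class, with $K$ and $\Lambda$ independent of $T$.

### F.3 Matérn kernel, both classes

Use (10). Choose $J+3$ disjoint closed slabs along the first coordinate, with the outer two touching the faces of the cube. From left to right, let $(f,g^\circ)$ take the constant values
$$(-A_1,\eta_1),\ \dots,\ (-A_J,\eta_J),\ (0,\Delta),\ (c_0,\Delta),\ (c_0,-c_0).$$
Between neighboring slabs, move along the segment joining their values, using a fixed smooth monotone step. For a small constant $c_0$ and large $T$, both norms are at most $1/2$. For large $T$, we also have $A_1\le c_0$ and $A_{j+1}\le A_j/2$ for $j<J$.

Form $\mathcal G_j$ by subtracting from $g^\circ$ one of a maximal family of disjoint needles of height $\eta_j$ in slab $j$. Split slab $J+1$ into halves $S^\pm$, and form $\mathcal G_\pm$ in the same way with needles of height $\Delta$ in $S^\pm$. Let $c^\pm=\mathbf 1_{S^\pm}$.

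In each problem, the optimal solutions are at the tip of the needle. Thus $f^*=-A_j$ in $\mathcal G_j$, where $e\ge A_j$ on $S^+\cup S^-$. Likewise $f^*=0$ in $\mathcal G_\pm$, where $e\ge\Delta$ on $S^\mp$. Conditions (T1) and (T2) follow.

*Sensitivity.* On the needle's ball, $f=f^*\le0$. Off it, either $f\ge0$ or $-f\le g^\theta$. The latter holds between decoys by concavity of $s\mapsto s^\theta$, and after the last decoy because $g\ge\eta_J$ there. Hence $\omega(\epsilon)\le\epsilon^\theta$.

*Barrier.* First we bound the error off the needle's ball. In $\mathcal G_\pm$, it is at least $\eta_J$. In $\mathcal G_j$, it is at least $\eta_j/3$, for the following reasons.

- On slab $j$ and to its left, $g\ge\eta_j$.
- At fraction $s$ of the next transition, $e\ge\max\{(1-s)\eta_j,\ sA_j/2\}\ge\eta_j/3$.
- Further right, $f-f^*\ge A_j/2$.

Now let $e(x)\le\epsilon\le1$. If $x$ lies in the needle's ball, the radial path to the tip does not increase $e$.

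Otherwise, move along the first coordinate to the needle's slab, and then straight to the tip. On this path $f$ is monotone and ends at $f^*$, so $f-f^*\le\epsilon$. Also, $g$ is at most the largest of $\epsilon$, $\Delta$ and the needle's height. The bounds above give $\eta_j\le3\epsilon$ in $\mathcal G_j$, and $\Delta=\eta_J^\theta\le3\epsilon^\theta$ in every case.

All the problems therefore lie in $\mathcal S_\theta(3)\cap\mathcal B_\theta(3)$.

### F.4 SE kernel

For $k(x,y)=\exp(-|x-y|^2/\ell^2)$, put $W(x)=\exp(-|x|^2/\ell^2)$. Expanding $k(x,y)=W(x)W(y)\exp(2x^\top y/\ell^2)$ shows that the RKHS contains $W$ times every polynomial.

Fix a set $Y=\{y_1,\dots,y_J,y_+,y_-\}\subset\mathcal X$ of distinct points, and let $y(x)$ be a point of $Y$ nearest to $x$. Define
$$q(x)=c_0W(x)\prod_{y\in Y}|x-y|^2,$$
with $c_0>0$ chosen so that $\|q\|_k\le1/2$. Then $q(x)\asymp|x-y(x)|^2$ on $\mathcal X$. Polynomial Hermite interpolation to order $\lceil2p\rceil$ gives functions $\psi_i$ in the RKHS with
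$$|\psi_i(x)-\mathbf 1\{y(x)=y_i\}|\le Cq(x)^p\le Cq(x).\tag{12}$$
Let $c^\pm=\psi_\pm^2/\max_{\mathcal X}\psi_\pm^2$.

In both traps below, each family $\mathcal G_i$ has a single member, obtained by deleting the term in $\psi_i$ from $g^\circ$. Since $1/\kappa=2$, the bounds on $(g-g^\circ)^2$ in (T1) and (T2) are immediate. Also $c$ is bounded away from zero near $y_\pm$, and all norms are at most $1$ for large $T$.

**The class $\mathcal S_\theta$.** Use (10), and set
$$f=-\sum_{j\le J}A_j\psi_j,\qquad g^\circ=q+\sum_{j\le J}\eta_j\psi_j+\Delta(\psi_++\psi_-).$$
For large $T$, inequality (12) gives, in every family,
$$g(x)\ge g(y(x))+q(x)/2,\qquad f(x)\ge f(y(x))-q(x)/2.$$
Thus $y_i$ is the only feasible point in $\mathcal G_i$, and $e\ge q/2$.

If $g(x)\le\epsilon$, then $q(x)/2\le\epsilon$ and $g(y(x))\le\epsilon$. The latter implies $f(y(x))\ge f^*-\epsilon^\theta$. Hence $\omega(\epsilon)\le2\epsilon^\theta$.

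Where $y(x)\ne y_\mp$, we have $c^\mp\le Cq^{2p}\le C'e^p$. Where $y(x)=y_\mp$, we have $e\ge\Delta$ in $\mathcal G_\pm$, and $e\ge\max\{q/2,\,A_j-q/2\}\ge A_j/2$ in $\mathcal G_j$. This proves (T1) and (T2).

**The class $\mathcal B_\theta$.** Use (11). Let $y_1$ be the center of the cube and $y_\pm$ two corners. Set
$$f=-k(\cdot,y_1),\qquad g^\circ=C_2\Delta q+\eta_1\psi_1+\Delta(\psi_++\psi_-).$$
Since $\eta_1\le\Delta$, for a large constant $C_2$ inequality (12) gives, in every family,
$$\Delta q(x)\le g(x)-g(y(x))\le C\Delta q(x).$$
Again $y_i$ is the only feasible point in $\mathcal G_i$.

In $\mathcal G_1$, we have $e(x)\asymp|x-y_1|^2$ on $\mathcal X$. Straight segments give the barrier bound $C\epsilon$. Also $c\le C|x-y_1|^{4p}\le C'e^p$, which is (T1).

In $\mathcal G_\pm$, we have $f^*=\max_{\mathcal X}f$, so $e=g$. Where $y(x)=y_\mp$, we have $e\ge\Delta$. Elsewhere, $c^\mp\le Cq^{2p}\le C(e/\Delta)^p$. This gives (T2).

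Finally, we check the barrier in $\mathcal G_\pm$. If $\epsilon\ge\eta_1$, then $e\le C\Delta\le C\epsilon^\theta$ on all of $\mathcal X$. If $e(x)\le\epsilon<\eta_1$, then $y(x)=y_\pm$. On the segment from $x$ to $y_\pm$, we then have $e\asymp\Delta|\cdot-y_\pm|^2$, so $e\le C\epsilon$ there. All three problems thus lie in $\mathcal B_\theta(\Lambda)$ for some $\Lambda$ independent of $T$.

In each case Lemma F.1 gives a contradiction, so no exponent above $a^*$ is attainable. ∎
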